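# Capacitated Facility Location and Submodular Cover: A Logarithmic Guarantee Independent of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolsey's greedy algorithm for submodular cover has a guarantee that grows with the logarithm of the numbers in the input. The same holds for the guarantees derived from it for capacitated facility location.

We remove the weights from this bound for every submodular function that is a modular function plus a nonnegative combination of integer-valued submodular terms, each given by its own oracle. With ν elements and p terms of absolute value at most R, we obtain a deterministic polynomial-time algorithm with ratio ln R + 13 ln(ν+p) + 6. It uses a new family of valid inequalities, in which the terms of large weight are replaced by modular functions.

As a consequence, facility location with m depots, n clients, splittable demands, arbitrary nonnegative costs, and hard capacities given by p weighted matroid rank functions has an O(log(m+n+p))-approximation. This order is best possible unless P = NP. If a single weight may be negative, the covering problem becomes almost linearly hard to approximate in the oracle model.

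*Key words:* Cutting planes; Submodular functions; Location problems; Approximation algorithms.

---

Aardal (1998) attacked the capacitated facility location problem (CFL) with knapsack cover inequalities and with the submodular inequalities of Aardal, Pochet and Wolsey (1995). Both families were needed in her experiments. The main difficulty was to choose the sets of depots, clients and arcs on which to base an inequality, and she chose them heuristically. We show that a suitable enlargement of these two ideas allows a choice with a provable guarantee, and that the guarantee extends well beyond network flows.

For metric transportation costs, constant ratios are known; see Bansal, Garg and Gupta (2012) and An, Singh and Svensson (2017). The inequalities of Aardal et al. leave an unbounded gap even in that case (Kolliopoulos and Moysoglou (2014)).

For general costs, the standard tool is the theorem of Wolsey (1982). It says that the greedy algorithm covers an integer-valued monotone submodular function φ, with φ(∅) = 0, within a factor 1 + ln max_j φ({j}). Bar-Ilan, Kortsarz and Peleg (2001) and Chuzhoy and Naor (2006) use this approach for hard capacities. Sakashita, Makino and Fujishige (2008) and Kortsarz and Nutov (2017) use it for source location. Chandrasekaran, Chekuri and Kulkarni (2025) show that submodular cover is equivalent to a deletion problem, and we adopt their point of view. With numbers written in binary, Wolsey's bound can be as large as a polynomial in the input length.

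The dependence on the numbers has been removed in special cases. For covering integer programs, Kolliopoulos and Young (2005) removed it from the bound of Dobson (1982), using the inequalities of Carr et al. (2000). Chekuri et al. (2022) extended this to weighted coverage constraints. We remove it for all nonnegative combinations of bounded integer-valued submodular functions, even after minimization over auxiliary elements. This class contains coverage functions, maximum flow functions and weighted rank functions of arbitrary matroids.

Section 1 defines the problems and states the main results. Section 2 introduces the new inequalities. Section 3 gives an algorithm that either finds a violated inequality or rounds the fractional point. Section 4 contains the applications, and Section 5 shows that the hypotheses cannot be dropped.

Several ingredients are borrowed. The scheme of rounding or cutting is due to Carr et al. (2000), and the threshold 1/2 is that of Hochbaum (1982) for vertex cover. Treating large numbers one scale at a time is in the spirit of Frank and Tardos (1987).

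## 1 Problem Formulation

For a vector x we write x(C) = Σ_{v∈C} x_v. We write S + j for S ∪ {j}.

**Definition 1** A *weighted sum* on a set V of ν elements is a function

$$g(C)=a(C)+\sum_{e\in E}w_e\,g_e(C),\qquad C\subseteq V. \tag{1}$$

Here a ∈ ℤ^V, the p = |E| ≥ 1 weights w_e are nonnegative integers, and each *term* g_e is an integer-valued submodular function with g_e(∅) = 0 and |g_e| ≤ R, where R ≥ 1.

The terms need not be monotone. Each is given by a value oracle, and a, w and R are given in binary.

**Definition 2** Let M ⊆ V. A set S ⊆ M is a *cover* if g(C) ≥ 0 for every C ⊆ V∖S.

The *covering problem* asks for a cover of minimum cost f(S), where f ∈ ℤ₊^M. We assume that M is a cover. One should think of g(C) as the excess of capacity over demand in a substructure C. A cover must meet every substructure with negative excess.

**Theorem 1** *For a weighted sum g, a deterministic polynomial-time algorithm finds a cover of cost at most α times the minimum, where*

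$$\alpha=\ln R+13\ln(\nu+p)+6 .$$

In the location problem, M is a set of m depots and N is a set of n clients. Client k has demand d_k > 0, depot j has fixed cost f_j ≥ 0, and a unit of flow from j to k costs c_{jk} ≥ 0. All data are integers. We consider

$$
\begin{aligned}
\min\ & \sum_{j}f_jy_j+\sum_{j,k}c_{jk}x_{jk}\\
\text{s.t. } & \sum_{j}x_{jk}=d_k && k\in N,\\
& \sum_{k\in K}x_{jk}\le u_j(K)\,y_j && j\in M,\ K\subseteq N,\\
& x\ge 0,\quad y\in\{0,1\}^M .
\end{aligned}\tag{2}
$$

The capacity function of depot j is u_j = Σ_{e∈E_j} w_e r_e. The weights are nonnegative integers. Each r_e is an integer-valued monotone submodular function, given by an oracle, with r_e(∅) = 0 and r_e(N) ≤ R. In (2), p denotes Σ_j |E_j|.

Ordinary CFL is the case in which u_j is a multiple of min(1, |K|). If all r_e are matroid rank functions, we may take R = n. Let T(S) be the least transportation cost when the depots in S are open, with T(S) = ∞ if S is infeasible.

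**Theorem 2** *For a feasible instance of (2), a list of depot sets with the following property can be computed in deterministic polynomial time. For every feasible S′ and every ε ∈ (0,1], the list contains a set S with*

$$f(S)\le\bigl(\ln R+\ln(1/\varepsilon)+O(\log(m+n+p))\bigr)f(S'),\qquad T(S)\le(1+\varepsilon)\,T(S').$$

*In particular, (2) can be approximated within ln R + O(log(m+n+p)).*

We now express feasibility in (2) as a covering problem. For later use, we impose nonnegative integer arc bounds x_{jk} ≤ b_{jk}. Let V be the disjoint union of M, N and M × N. A subset C of V then consists of a depot set J, a client set K, and a client set K_j for each depot j. Put

$$g(C)=-d(K)+\sum_{j\in M\setminus J}u_j(K_j)+\sum_{j\in M}\ \sum_{k\in K\setminus K_j}b_{jk}. \tag{3}$$

**Lemma 3** *The function (3) is a weighted sum with p + mn terms bounded by R. A set S ⊆ M is a cover if and only if it can serve all demand within the arc bounds.*

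*Proof.* The terms are **1**[j ∉ J] r_e(K_j) and **1**[k ∈ K, k ∉ K_j]. The second is a directed cut function. In the first, the marginal value of j is −r_e(K_j). The marginal value of (j,k) is **1**[j ∉ J] times a nonnegative marginal value of r_e. Both are nonincreasing in C, so the term is submodular.

We use two facts on polymatroids (Edmonds (1970); Schrijver (2003), Chapter 44). The vectors that an open depot j can ship within the bounds form a polymatroid with rank function

$$\bar u_j(K)=\min_{K_j\subseteq N}\Bigl\{u_j(K_j)+\sum_{k\in K\setminus K_j}b_{jk}\Bigr\}.$$

Also, a Minkowski sum of polymatroids is the polymatroid of the sum of their rank functions. Hence S can serve the demand if and only if Σ_{j∈S} ū_j(K) ≥ d(K) for all K.

Now fix K and minimize (3) over C ⊆ V∖S. It is optimal to take J = M∖S, and K_j = K for j ∈ J. The minimum is Σ_{j∈S} ū_j(K) − d(K). ∎

## 2 The Frozen Inequalities and Two Special Cases

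A *ring family* is a family 𝒟 of subsets of V that contains ∅ and is closed under union and intersection. We recall its standard representation; see Fujishige (2005).

If v lies in some member of 𝒟, let D_v be the smallest such member. The members of 𝒟 are exactly the unions of sets D_v. Elements with the same set D_v form a *block* B, and we write D_B for that set. Every member is a disjoint union of blocks, and D_B∖B is a member.

The family is determined by the elements that occur in some member, together with the ordered pairs (v,u) such that some member contains v but not u. Therefore a strictly increasing chain of ring families has at most ν² steps.

For a set function φ with φ(∅) = 0, define

$$\varphi^{\mathcal D}(C)=\sum_{\text{blocks }B\subseteq C}\bigl(\varphi(D_B)-\varphi(D_B\setminus B)\bigr),\qquad C\in\mathcal D .$$

This function is modular on 𝒟 and depends linearly on φ. It equals φ on 𝒟 when φ is modular.

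**Lemma 4** *If φ is submodular, then φ^𝒟(C) ≥ φ(C) for all C ∈ 𝒟.*

*Proof.* List the blocks B_1, …, B_s of C in nondecreasing order of |D_B|, and let C_i = B_1 ∪ … ∪ B_i. Then D_{B_i}∖B_i ⊆ C_{i−1}. Submodularity gives

$$\varphi(C_i)-\varphi(C_{i-1})\le\varphi(D_{B_i})-\varphi(D_{B_i}\setminus B_i).$$

Sum over i. ∎

The *defect* of term e is Γ_e(C) = g_e^𝒟(C) − g_e(C). It is an integer with 0 ≤ Γ_e(C) ≤ 3νR, and

$$g^{\mathcal D}(C)-g(C)=\sum_{e\in E}w_e\Gamma_e(C). \tag{4}$$

To *freeze* a set F ⊆ E is to replace g_e by g_e^𝒟 for each e ∈ F. For example, let 𝒟 = 2^V, and let the term min(1, |C ∩ {k,l}|) describe a depot shared by two clients. Freezing turns it into |C ∩ {k,l}|, so that each client gets its own copy of the depot. In general we obtain

$$g^{\mathcal D,F}=g+\sum_{e\in F}w_e\Gamma_e=g^{\mathcal D}-\sum_{e\notin F}w_e\Gamma_e . \tag{5}$$

On 𝒟, this function is submodular and at least g. For S ⊆ M, define the *shortage*

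$$h(S)=\max\{-g^{\mathcal D,F}(C):\ C\in\mathcal D,\ C\cap S=\emptyset\}.$$

It is nonnegative and nonincreasing in S.

**Proposition 5** *For all 𝒟, F and S, the incidence vector of every cover satisfies the frozen inequality*

$$\sum_{j\in M\setminus S}\bigl(h(S)-h(S+j)\bigr)\,y_j\ \ge\ h(S). \tag{6}$$

*Proof.* Let C and C′ attain h(S) and h(S′). Then C ∪ C′ avoids S ∩ S′, and C ∩ C′ avoids S ∪ S′. By submodularity of (5),

$$h(S)+h(S')\le h(S\cap S')+h(S\cup S').$$

Thus h is supermodular, and so

$$h(S)-h(S\cup S')\le\sum_{j\in S'\setminus S}\bigl(h(S)-h(S+j)\bigr).$$

If S′ is a cover, then h(S ∪ S′) = 0, because (5) is at least g. ∎

From now on we set y_v = 0 for v ∉ M. Two special cases with F = ∅ are familiar.

First, let g(C) < 0, 𝒟 = {∅, C} and S = ∅. Then (6) is the *cover inequality*

$$y(C)\ge 1. \tag{7}$$

For ordinary CFL with K = K_j = N, these are the cover inequalities of the surrogate knapsack polytope.

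Second, let 𝒟 = 2^V. Then (6) is the inequality of Wolsey (1982). For the function (3), h(S) is the demand that S leaves unserved, and the coefficients are the increments of the maximum flow function.

The next result shows that freezing is needed.

**Proposition 6** *There are instances with p, R ≤ ν on which the inequalities (6) with F = ∅, taken over all 𝒟 and S, leave an integrality gap of at least ν/8.*

*Proof.* Let M = V, ν = 2r with r ≥ 2, and f_j = 1 for all j. Put

$$\eta(i)=\sum_{s=1}^{r}2^{r-s}(s-i)^+,\qquad g(C)=-\eta(\nu-|C|).$$

This is a weighted sum with p = R = r, since each term is a concave function of |C|. The covers are the sets of size at least r. Shifting the summation index shows that η(i+1) ≤ η(i)/2.

Let y_j = 2/r for all j, at total cost 4. Fix 𝒟 and S, and let C be the largest member of 𝒟 that avoids S. Then h(S) = η(ν − |C|). If h(S) > 0, then |C| > r, and h(S+j) ≤ h(S)/2 for every j ∈ C. So (6) holds. ∎

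## 3 A Separation Algorithm

**Theorem 7** *Let g be a weighted sum and let y ∈ [0,1]^M be rational. In deterministic polynomial time one can find either a frozen inequality violated by y, or a cover of cost at most α f·y.*

We use the fact that a submodular function can be minimized in polynomial time over a ring family given by its sets D_v. This remains true when some elements are prescribed and others are forbidden (Grötschel, Lovász and Schrijver (1988), Section 10.3).

### 3.1 Identifying the Families 𝒟 and the Sets F

Call a set P ⊆ V *light* if y(P) < 1/2, and *heavy* otherwise. The algorithm keeps a *pool* of light sets, which initially consists of all light singletons. The pool is *consistent* if g(X) ≥ 0 whenever X is contained in the union of two pool sets, not necessarily distinct.

**Observation 1** *If the pool is not consistent, then y violates a cover inequality.*

Indeed, the offending set X has g(X) < 0 and y(X) < 1.

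Let H = 7ν³pR. Let δ_max be the least power of two that is at least 1 + Σ_v |a_v| + R Σ_e w_e. Let δ_min be the largest power of two smaller than 1/H. The *scales* are the powers of two from δ_max down to δ_min. For each scale δ, define the following.

- 𝒟_δ is the ring family generated by the pool sets P with g(P) ≤ δ.
- F_δ = {e ∈ E : w_e > 2ν²δ}.
- g_δ and h_δ are the function (5) and the shortage for the pair (𝒟_δ, F_δ).

A scale δ > δ_min is *critical* if (𝒟_δ, F_δ) ≠ (𝒟_{δ/2}, F_{δ/2}).

**Observation 2** *There are at most ν² + p critical scales.*

Indeed, as δ decreases, 𝒟_δ shrinks and F_δ grows.

The purpose of freezing is to make the shortage at each scale small relative to that scale.

**Lemma 8** *Suppose that the pool is consistent. For every scale δ and every C ∈ 𝒟_δ,*

$$g^{\mathcal D_\delta}(C)\le\nu^2\delta\qquad\text{and}\qquad g_\delta(C)\ge-H\delta .$$

*Proof.* Write 𝒟 = 𝒟_δ, and call the pool sets with g(P) ≤ δ generators. The set D_v is the intersection of the generators that contain v. At most ν of them are needed to form this intersection.

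If X is contained in a generator and P is a generator, then g(X ∪ P) ≥ 0 by consistency. Hence

$$g(X\cap P)\le g(X)+g(P)-g(X\cup P)\le g(X)+\delta .$$

It follows that g(D_B) ≤ νδ for every block B. Consistency also gives g(D_B∖B) ≥ 0. So each block contributes at most νδ to g^𝒟, which proves the first bound.

By Lemma 4 and the first bound, g(D_B∖B) ≤ ν²δ. Since g(D_B) ≥ 0, each block contributes at least −ν²δ. Thus g^𝒟(C) ≥ −ν³δ. Now (5) gives

$$g_\delta(C)\ge-\nu^3\delta-p\cdot2\nu^2\delta\cdot3\nu R\ge-H\delta .\qquad∎$$

### 3.2 Identifying a Violated Inequality or a Cover

**Step 1.** Test the pool for consistency. If the test fails, return the inequality of Observation 1.

**Step 2.** Define

$$\Psi(S)=\sum_{\delta\text{ critical}}\frac{2\nu}{\delta}\,h_\delta(S).$$

Start from S = ∅, and repeat the following while Ψ(S) > 1.

- Test (6) for the current S and each critical pair (𝒟_δ, F_δ). If one of these inequalities is violated, return it.
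- Otherwise let ρ_j = Ψ(S) − Ψ(S+j). Among the j with ρ_j > 0, add to S one that minimizes f_j/ρ_j.

Let S_1 be the final set.

**Step 3.** For each critical δ and each v ∈ V, consider the family

$$\{X\in\mathcal D_\delta:\ v\in X,\ X\cap S_1=\emptyset,\ g_\delta(X)<0\}. \tag{8}$$

If it is nonempty, let Q_{δ,v} be the intersection of its members. If some Q_{δ,v} is light and does not belong to 𝒟_{δ/2}, add it to the pool and return to Step 1.

**Step 4.** Let ℋ consist of the heavy singletons and the heavy sets Q_{δ,v}. Use the greedy set covering algorithm to find a set S_2 ⊆ M that meets every member of ℋ. Return S_1 ∪ S_2.

Since Ψ(S_1) ≤ 1, Step 2 ensures that

$$h_\delta(S_1)\le\frac{\delta}{2\nu}\qquad\text{for every critical }\delta. \tag{9}$$

**Lemma 9** *The algorithm runs in polynomial time.*

*Proof.* Steps 1 and 2 consist of polynomially many submodular minimizations. So does Step 3, since u ∉ Q_{δ,v} if and only if some member of (8) avoids u. It remains to bound the number of returns to Step 1.

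Let X be a member of (8), and let Y be an intersection of members of (8). Then X ∪ Y belongs to 𝒟_δ and avoids S_1, so

$$g_\delta(Y\cap X)\le g_\delta(Y)+g_\delta(X)-g_\delta(X\cup Y)\le g_\delta(Y)+h_\delta(S_1).$$

The set Q = Q_{δ,v} is an intersection of at most ν members of (8). By (9),

$$g(Q)\le g_\delta(Q)\le\nu\,h_\delta(S_1)\le\delta/2 .$$

So when Q enters the pool, it becomes a generator of 𝒟_{δ/2}. That family grows strictly, and no other family shrinks. This happens at most ν² times per scale, and the number of scales is polynomial in the input length. ∎

**Lemma 10** *A set returned in Step 4 is a cover.*

*Proof.* Suppose that C avoids S_1 ∪ S_2 and that g(C) < 0. We show, by induction from the largest scale downwards, that

$$C\in\mathcal D_\delta\qquad\text{and}\qquad g_\delta(C)=g(C). \tag{10}$$

Since C avoids S_2, each of its elements is a light singleton. All these singletons are generators at scale δ_max, and no term is frozen at that scale. So (10) holds for δ_max.

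Assume (10) for some δ > δ_min. If δ is not critical, then (10) holds for δ/2 as well. So let δ be critical. By (9) and (10),

$$-\frac{\delta}{2\nu}\le g(C)=g_\delta(C)<0. \tag{11}$$

For each v ∈ C, the set C belongs to (8). Hence v ∈ Q_{δ,v} ⊆ C. The set Q_{δ,v} is light, because S_2 does not meet it. Since the algorithm passed Step 3, we have Q_{δ,v} ∈ 𝒟_{δ/2}. As C is the union of these sets, C ∈ 𝒟_{δ/2}.

Now take defects with respect to 𝒟_{δ/2}. By (4), Lemma 8 and (11),

$$\sum_{e\in E}w_e\Gamma_e(C)=g^{\mathcal D_{\delta/2}}(C)-g(C)\le\frac{\nu^2\delta}{2}+\frac{\delta}{2\nu}\le\nu^2\delta .$$

Every summand is nonnegative, and every defect is an integer. For e ∈ F_{δ/2} we have w_e > ν²δ, so Γ_e(C) = 0. By (5), g_{δ/2}(C) = g(C). This completes the induction.

At the smallest scale, (10) and Lemma 8 give g(C) ≥ −Hδ_min > −1. This is impossible, because g(C) is a negative integer. ∎

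**Lemma 11** *A set returned in Step 4 costs at most α f·y.*

*Proof.* Put q = ν + p. By Observation 2 and Lemma 8,

$$\Psi(\emptyset)\le2\nu H(\nu^2+p)\le14\,q^7R .$$

Consider an iteration of Step 2 in which no inequality is violated. Adding the tested inequalities with multipliers 2ν/δ gives Σ_j ρ_j y_j ≥ Ψ(S). So an element can be chosen, and it satisfies

$$f_j\le\frac{\rho_j}{\Psi(S)}\,f\cdot y .$$

The fraction is at most 1. In every iteration except the last, Ψ(S+j) > 1, and the fraction is at most ln(Ψ(S)/Ψ(S+j)). Summing over the iterations gives

$$f(S_1)\le\bigl(1+\ln(14\,q^7R)\bigr)\,f\cdot y .$$

The family ℋ has at most ν(ν²+p+1) ≤ q³ members, and 2y(P) ≥ 1 for each member P. The greedy algorithm for k covering constraints is within a factor 1 + ln k of every fractional solution (Chvátal (1979)). Hence f(S_2) ≤ 2(1 + 3 ln q) f·y. Adding the two bounds proves the lemma, since 3 + ln 14 < 6. ∎

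Lemmas 9–11 prove Theorem 7. In particular, we obtain the following.

**Corollary 12** *For a weighted sum, the relaxation defined by the frozen inequalities and 0 ≤ y ≤ 1 has integrality gap at most α.*

### 3.3 From Separation to Approximation

*Proof of Theorem 1.* For an integer z, let X_z be the polytope of all y ∈ [0,1]^M that satisfy f·y ≤ z and all frozen inequalities. The coefficients in (6) are integers between 0 and max_C |g(C)|, so they have polynomial length.

Run the ellipsoid method on X_z. For each query point, check the bounds and the budget, and then apply Theorem 7. Stop as soon as a cover is returned; it costs at most αz. If every query is answered by a violated inequality, the method concludes after polynomially many queries that X_z is empty (Grötschel, Lovász and Schrijver (1988), Theorem 6.4.1).

Binary search between −1 and f(M) yields an integer z such that X_{z−1} is empty and a cover of cost at most αz is known. By Proposition 5, every cover costs at least z. ∎

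## 4 Applications

### 4.1 Facility Location

Lemma 3 and Theorem 1 take care of feasibility. For the transportation cost we need the following fact, which for ordinary capacities goes back to Nemhauser, Wolsey and Fisher (1978).

**Lemma 13** *The function T is supermodular on the supersets of any feasible set.*

*Proof.* For client prices π ∈ ℝ^N, the polymatroid greedy algorithm shows that the largest profit of depot j is

$$q_j(\pi)=\int_0^\infty u_j(\{k:\pi_k-c_{jk}>\lambda\})\,d\lambda .$$

This function is nondecreasing. It also satisfies q_j(π∨π′) + q_j(π∧π′) ≤ q_j(π) + q_j(π′), where ∨ and ∧ denote the componentwise maximum and minimum. By linear programming duality, for feasible S,

$$T(S)=\max_\pi\Bigl\{d\cdot\pi-\sum_{j\in S}q_j(\pi)\Bigr\}.$$

Let π and π′ be optimal for S and S′. Use π∨π′ for S ∩ S′, and π∧π′ for S ∪ S′. Apply submodularity of q_j to the depots in both sets, and monotonicity to the depots in exactly one. This gives T(S) + T(S′) ≤ T(S ∩ S′) + T(S ∪ S′). ∎

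*Proof of Theorem 2.* Computing T(S) is a weighted polymatroid intersection problem. It can be solved in polynomial time and has an integral optimal solution (Edmonds (1970); Schrijver (2003), Chapters 46 and 47).

Let Z range over 0 and the numbers 1, 2, 4, … up to 2 d(N) max c_{jk}. Set b_{jk} = ⌊Z/c_{jk}⌋ if c_{jk} > 0, and b_{jk} = d_k otherwise. Skip Z if M is not a cover for (3). Otherwise apply Theorem 1 to (3), and call the resulting cover S_Z.

For each threshold θ ∈ {f_j : j ∈ M}, extend S_Z greedily. Among the depots with f_j ≤ θ that decrease T, repeatedly add one with the least ratio of fixed cost to decrease. Put S_Z and all sets obtained in this way on the list.

Now fix S′ and ε. Consider a value Z with T(S′) ≤ Z ≤ 2T(S′), and the threshold θ = max_{j∈S′} f_j. An integral optimal flow for S′ respects the arc bounds, so S′ is a cover. Hence

$$f(S_Z)\le\alpha f(S'),\qquad T(S_Z)\le mnZ\le2mn\,T(S'),$$

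where α = ln R + O(log(m+n+p)) by Lemma 3. If T(S′) = 0, then S_Z is the required set.

Otherwise write Δ(S) = T(S) − T(S′), and follow the greedy sequence until Δ(S) ≤ εT(S′). Before that point, Lemma 13 gives

$$\sum_{j\in S'\setminus S}\bigl(T(S)-T(S+j)\bigr)\ge T(S)-T(S\cup S')\ge\Delta(S)>0 .$$

So the sequence continues, and the depot j that is added satisfies

$$f_j\le f(S')\,\frac{\Delta(S)-\Delta(S+j)}{\Delta(S)} .$$

As in Lemma 11, all additions except the last cost at most f(S′) ln(2mn/ε) in total. The last costs at most θ ≤ f(S′). This proves the first statement. For the second, take ε = 1 and output the set on the list with the least total cost. ∎

### 4.2 Submodular Cover with Several Constraints

For i = 1, …, ℓ, let G_i be a weighted sum on a set U_i ⊇ M, with p_i terms bounded by R. The function

$$\varphi_i(S)=\min\{G_i(X):S\subseteq X\subseteq U_i\},\qquad S\subseteq M,$$

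is monotone and submodular. Let L = Σ_i (|U_i| + p_i).

**Corollary 14** *Let t_1, …, t_ℓ be integers with t_i ≤ φ_i(M). The problem*

$$\min\{f(S):\ \varphi_i(S)\ge t_i\text{ for all }i\}$$

*can be approximated within ln R + O(log L) in deterministic polynomial time, with no constraint violated.*

*Proof.* For C ⊆ U_i, put

$$\hat g_i(C)=G_i(U_i\setminus C)-G_i(U_i)+\bigl(G_i(U_i)-t_i\bigr)\min(1,|C|).$$

Since G_i(U_i) ≥ t_i, this is a weighted sum, and its terms are bounded by 2R. For nonempty C it equals G_i(U_i∖C) − t_i. So φ_i(S) ≥ t_i if and only if ĝ_i is nonnegative on all subsets of U_i∖S.

Let V consist of M and a separate copy of each U_i. For C ⊆ V, let C_i ⊆ U_i be the part of C in the i-th copy. Choose an integer W > Σ_i max |ĝ_i| of polynomial length, and put

$$g(C)=\sum_i\hat g_i(C_i)+W\sum_i\sum_{j\in M}\mathbf 1[\,j\in C_i,\ j\notin C\cap M\,].$$

A set with g(C) < 0 has C_i ∩ M ⊆ C ∩ M for all i, and ĝ_i(C_i) < 0 for some i. Conversely, if ĝ_i(X) < 0, then the copy of X together with X ∩ M has negative value under g. Thus the covers of g are exactly the feasible sets, and Theorem 1 applies. ∎

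We give three examples.

1. **Weighted matroids.** Suppose that each j ∈ M buys a bundle of elements in each of ℓ weighted matroids. In every matroid, the purchase must contain an independent set of prescribed weight. If the weights are ω_1 ≥ … ≥ ω_s ≥ ω_{s+1} = 0, the best independent set has weight Σ_k (ω_k − ω_{k+1}) r_k(S). Here r_k(S) is the rank of the purchased elements among the k heaviest. The ratio is logarithmic in the total number of bundles and matroid elements.

2. **Source location.** In a network with n nodes and arc capacities, each node v outside S must be able to receive a flow of value t_v from S. Let G_v(X) be the capacity of the arcs leaving X, plus t_v if v ∈ X. The ratio is O(log n). The bound of Sakashita et al. (2008) is O(log Σ_v t_v).

3. **Terms of bounded arity.** Let each G_i be a sum of arbitrary rational submodular functions of at most k elements, where k is fixed. Modulo constants and modular functions, the submodular functions on k elements form a rational polyhedral cone. Each summand is therefore a nonnegative combination of integer functions from a fixed finite list, and linear programming finds the coefficients. After clearing denominators, R depends only on k. The ratio is logarithmic in the number of elements and summands. Already for k = 4, such functions need not be representable by network cuts (Živný, Cohen and Jeavons (2009)).

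## 5 Lower Bounds

Set cover is the covering problem with R = 1 in which V = M is the collection of sets. Each element contributes the term −**1**[all sets containing it lie in C]. Set cover is also a special case of ordinary CFL. For every ε > 0, it is NP-hard to approximate within (1−ε) times the natural logarithm of the instance size (Dinur and Steurer (2014)). So the logarithmic order in Theorems 1 and 2 is best possible unless P = NP.

The next result shows that the dependence on R in Theorem 1 is nearly optimal, and that the signs of the weights matter.

**Proposition 15** *No algorithm that makes polynomially many oracle calls approximates the covering problem within o(ν/log²ν) in either of the following cases:*

*(i) g is a single term with R = 2^ν;*

*(ii) g is submodular and has the form (1) with p = ν+1 and R = ν²+1, but one weight is negative.*

*Proof.* Let M = V, with unit costs. Choose a set A of size k = ⌈(log₂ν)²⌉ uniformly at random. Call C *bad* if |C| > ν/2 and C ∩ A ≠ ∅. Put g(C) = −2^{|C|} if C is bad, and g(C) = 0 otherwise.

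Supersets of bad sets are bad, and incomparable sets X and Y satisfy 2^{|X∪Y|} ≥ 2^{|X|} + 2^{|Y|}. So g is submodular. A set S is a cover if and only if |S| ≥ ν/2 or A ⊆ S.

Compare g with the function for which every set of size greater than ν/2 is bad. They differ at C only if |C| > ν/2 and C ∩ A = ∅. For a fixed C, this has probability at most 2^{−k}. Run the algorithm on the comparison function, and count the complement of its output as one more query. With probability 1 − o(1), the run on g is identical, and its output is not a cover of size less than ν/2. The optimum is at most k, which proves (i).

For (ii), let χ_s be the indicator function of the bad sets of size s. The same function g can be written as

$$g(C)=\sum_{s=1}^{\nu}2^s\bigl(-\chi_s(C)-|C|^2\bigr)-\Bigl(\sum_{s=1}^{\nu}2^s\Bigr)\bigl(-|C|^2\bigr).$$

For distinct u, v ∉ C, the expression φ(C+u) + φ(C+v) − φ(C+u+v) − φ(C) equals 2 for φ = −|·|². It is at least −2 for φ = −χ_s. So all ν+1 terms are submodular. A query to any term can be answered by one query to g, and the argument for (i) applies. ∎

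## 6 Concluding Remarks

The two kinds of inequality that were effective in Aardal's experiments have counterparts with distinct roles in our proof. Cover inequalities ensure that light substructures are pairwise compatible. That compatibility allows the large terms to be frozen, after which submodular inequalities treat all scales at once.

We do not separate the frozen inequalities exactly, and we have not optimized the constant 13 or tested the method computationally. The algorithm needs the individual terms of (1). We leave open whether an oracle for their sum is enough.
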